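# Polynomial cases of the Discretizable Molecular Distance Geometry Problem on random lattice backbones, and hard cases with one pruning edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discretizable Molecular Distance Geometry Problem asks for an embedding in $\mathbb R^K$ of a weighted graph in which each vertex is adjacent to its $K$ immediate predecessors. The other edges are called pruning edges. The problem is known to be weakly NP-hard, and to be polynomial with probability 1 when the pruning edges are suitably spread along the vertex order. We revisit both results for $K\ge2$. For each fixed $K$, the problem is NP-complete with a single pruning edge and four distance values; in the plane the values 1 and 2 suffice. On the other hand, suppose that squared distances are given exactly as rationals, and that the distances to the $K$ predecessors come from lattice points whose coordinates have enough random low-order bits. Then, with high probability, a polynomial-time algorithm solves the instance for every choice of pruning edges and of their lengths.

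## 1 Introduction

This paper concerns the following problem [8, 10].

> **Discretizable Molecular Distance Geometry Problem (DMDGP).** The input is a simple graph $G=(V,E,d)$ with $V=\{1,\dots,n\}$ and nonnegative edge weights $d$, such that:
>
> 1. $\{u,v\}\in E$ whenever $1\le v-u\le K$;
> 2. for each $v>K$, the distances among $v-K,\dots,v-1$ are those of $K$ affinely independent points.
>
> Decide whether some $x:V\to\mathbb R^K$ satisfies $\|x_u-x_v\|=d_{uv}$ for all $\{u,v\}\in E$.

Such an $x$ is a *feasible embedding*. We write DMDGP$_K$ when $K$ is fixed and ${}^K$DMDGP when it is part of the input. The usual definition also fixes the positions of the first $K$ vertices. These are unique up to congruence, so they matter only when embeddings are counted. We assume $n\ge K+2$ and work in the Turing model, with the numbers $d_{uv}^2$ given as rationals. We write $\log$ for the logarithm in base 2.

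For $K=3$ the problem models a protein backbone. The edges in condition 1 describe its local geometry and are called *discretization edges*. The remaining *pruning edges* record contacts between atoms that are farther apart along the chain.

Liberti, Lavor, Masson and Mucherino [10] proved that the DMDGP$_K$ is NP-hard for all $K\ge2$, using exponentially large distances. They also gave conditions on the pruning edges under which the Branch-and-Prune (BP) algorithm is polynomial with probability 1. Later work [7, 11, 15, 18] refined the analysis and the algorithm, but its polynomial bounds still depend on where the pruning edges lie.

Sect. 2 recalls BP and these bounds. Sect. 3 treats hardness, and Sect. 4 treats polynomial cases. Our contributions are as follows.

- For every fixed $K\ge2$, the DMDGP$_K$ is NP-complete when $\{1,n\}$ is the only pruning edge and all distances lie in $\{1,\sqrt2,2,\sqrt5\}$. For $K=2$ the set $\{1,2\}$ suffices (Thm. 3.5). These are the graphs of [10, Thm. 3.1], with the large numbers removed.
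- Replace a right angle in the construction of [10] by an angle $\theta$ with rational cosine. The resulting problem is pseudo-polynomial for $\theta\in\{\pi/3,\pi/2,2\pi/3\}$ and strongly NP-complete otherwise (Thm. 3.4).
- For $K\ge2$ and exact data over a randomly perturbed lattice backbone, no condition on the pruning edges is needed (Thm. 4.7). With $O(\log^2 n)$-bit random coordinates, a polynomial-time algorithm embeds, with high probability, every instance measured on the backbone. With $O(n\log n)$-bit random coordinates it decides, with high probability, every instance having the same discretization distances.

The last result relies on exact arithmetic. It makes no claim about noisy distances or arbitrary real ones.

## 2 The BP algorithm

Write $E_D$ and $E_P$ for the sets of discretization and pruning edges, and let $G_D=(V,E_D,d)$. Once $x_{v-K},\dots,x_{v-1}$ are known, the discretization edges leave at most two positions for $v$. They are mirror images in the hyperplane through these $K$ points. In particular, a valid position lying in that hyperplane is the only one. BP [9] explores the resulting binary tree and abandons a branch as soon as it violates a pruning edge.

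Props. 4.7–4.9 of [10] bound the width of this tree, with probability 1, when pruning edges occur often enough to offset the branching. Fixed-parameter versions appear in [11], and [15] determines the width exactly outside a null set. The symmetry-based algorithm of [7] handles one pruning edge at a time, enumerating the binary choices under that edge which earlier edges have left free. An optimal order of the edges can be found in polynomial time [18]. For general graphs, [6] gives parameterized algorithms when the data are structurally dense or close to chordal.

None of these results gives a polynomial bound when $E_P=\{\{1,n\}\}$. The BP tree then generically has $2^{n-K-1}$ nodes at level $n-1$, and the algorithm of [7] has as many candidates to test. Both of our main theorems cover this case.

## 3 Complexity

The reductions in [8] for $K=3$ and in [10] for $K\ge2$ write the numbers of a partition problem as edge lengths, so they prove weak NP-hardness. Saxe [16] proved hardness with distances 1 and 2 for general graphs.

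For $K=2$, an instance whose only pruning edge is $\{1,n\}$ is a planar fixed-angle chain with prescribed end-to-end distance. Soss [17] proved weak NP-hardness of extremal versions of this question. The strong hardness results for flattening such chains [3, 4] forbid crossings, whereas the DMDGP allows them.

Our reduction hides large numbers in the denominators of the powers of a rotation. A similar compression makes subset sum hard in Baumslag–Solitar groups [13]. The additional difficulty here is that every turn of the chain may go either way, so one distance has to force nearly all the turns.

### 3.1 Walks with an irrational turning angle

Fix $\theta\in(0,\pi)$ with $2\cos\theta=a/b$ in lowest terms and $b\ge2$, and let $\omega=e^{\mathrm i\theta}$. Then
$$b\omega^2-a\omega+b=0. \tag{1}$$
Since $\omega+\bar\omega\notin\mathbb Z$, the number $\omega$ is not an algebraic integer. In particular it is not a root of unity. Constants in this subsection depend on $\theta$.

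We use Baker's theorem [1, Thm. 3.1] in the following form. Given fixed logarithms of nonzero algebraic numbers, any nonzero integer combination of them with coefficients of absolute value at most $M$, where $M\ge2$, has modulus at least $M^{-O(1)}$. Applied to $\mathrm i\theta$ and $\mathrm i\pi$, it gives an integer $c$ such that
$$\operatorname{dist}(h\theta,2\pi\mathbb Z)\ge|\omega^h-1|\ge(2h)^{-c}\qquad(h\ge1). \tag{2}$$
Hence, for integers $h,h'\in[-r,r]$ with $|h|\ne|h'|$,
$$|\cos h\theta-\cos h'\theta|=\tfrac12|\omega^{h+h'}-1|\,|\omega^{h-h'}-1|\ge\tfrac12(4r)^{-2c}. \tag{3}$$

**Lemma 3.1.** *Given an integer $q_0\ge2$, one can find in time $q_0^{O(1)}$ an odd $q$ with $q_0<q\le q_0^{O(1)}$ such that $\cos q\theta>\cos h\theta$ for all odd $h$ with $|h|<q$.*

*Proof.* Let $\epsilon=(2q_0)^{-c}$. By pigeonhole, some $1\le k\le\lceil2\pi/\epsilon\rceil$ has $\beta=\operatorname{dist}(2k\theta,2\pi\mathbb Z)\le\epsilon$. By (2), $\beta\ge(4k)^{-c}$. The angles $(1+2kj)\theta$ with $0\le j\le2\pi/\beta$ go around the circle in steps of $\beta$, so one is within $\beta/2<\epsilon$ of $2\pi\mathbb Z$. The odd numbers $1+2kj$ are at most $q_0^{c'}$ for a constant $c'$.

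Let $q$ maximize the rational number $\cos q\theta$ over the odd integers in $[1,q_0^{c'}]$. The maximizer is unique by (3), and it exceeds $q_0$ by (2). $\square$

**Lemma 3.2.** *The group $M_q=\mathbb Z+\mathbb Z\omega+\dots+\mathbb Z\omega^q$ satisfies $M_q\cap\mathbb R=\mathbb Z$. In time $q^{O(1)}$ one can find an integer combination $\eta$ of $1,\dots,\omega^q$ with $0<|\eta|\le(2q+1)2^{-q/2}$.*

*Proof.* A real element of $M_q$ is a rational number $P(\omega)=P(\bar\omega)$, where $P$ has integer coefficients. For a prime $p$, extend the $p$-adic absolute value to $\mathbb Q(\omega)$. As $\omega\bar\omega=1$, one of $\omega,\bar\omega$ has absolute value at most 1, so $|P(\omega)|_p\le1$. This holds for all $p$, so $P(\omega)\in\mathbb Z$.

The generators of $M_q$ have rational coordinates of $O(q)$ bits in the basis $1,\omega$. Thus $M_q$ is a planar lattice. Hermite normal form followed by Lagrange–Gauss reduction finds a shortest nonzero vector $\eta$, together with its expression in the generators. Clearly $|\eta|\le1$.

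The $2^q$ subset sums of $\omega,\dots,\omega^q$ are distinct, since $\omega$ is not an algebraic integer. Open discs of radius $|\eta|/2$ around them are disjoint and lie in a disc of radius $q+\frac12$. Comparing areas gives the bound. $\square$

We reduce from the following form of Partition. Given integers $t_1,\dots,t_N$ with $N$ even and $\sum_j t_j=0$, decide whether
$$\exists\,\sigma\in\{-1,1\}^N:\qquad \sum_j\sigma_j=0\quad\text{and}\quad\sum_j\sigma_jt_j=0. \tag{4}$$
This problem is NP-hard. Given an ordinary Partition instance, append as many zeros as there are items, so that the signs of any solution can be balanced. Then replace each $t_j$ by $Nt_j-\sum_k t_k$.

A *walk* is a sequence of integers $h_0=0,h_1,\dots,h_r$ with $|h_i-h_{i-1}|=1$.

**Proposition 3.3.** *From an instance of (4) one can compute in polynomial time a multiple $r$ of 4, positive multiples $\ell_1,\dots,\ell_r$ of $b$, and an integer $\tau$, all polynomially bounded in the input length, such that $z(h)=\sum_{i=1}^r\ell_i\omega^{h_i}$ has these properties:*

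1. *every walk has $\operatorname{Re}z(h)=\tau$ or $\operatorname{Re}z(h)\le\tau-3$, and the first case occurs;*
2. *some walk has $z(h)=\tau$ if and only if (4) holds.*

*Proof.* Apply the two lemmas with $q_0$ a sufficiently large multiple of the input length. This gives $q$ and $\eta$ with
$$0<|\eta|<1,\qquad |\eta|\sum_j|t_j|<\sin\theta. \tag{5}$$
By Lemma 3.2, $\operatorname{Im}\eta\ne0$. Define the polynomially bounded numbers
$$r=2qN,\qquad \gamma^{-1}=2(4r)^{2c},\qquad C=\Big\lceil\frac{b+3}{\sin\theta}\Big\rceil,$$
$$W=N(q+1)(2Cq+3),\qquad H=\frac{2W+3}{\gamma},\qquad H'=\frac{2NH+2W+3}{\gamma}.$$

*Digits.* Rounding the coordinates of $H\omega^q$ gives integers $\lambda,\mu$ with $|\lambda+\mu\omega-H\omega^q|\le1$. For each $j$, the element $\lambda+\mu\omega-H\omega^q+t_j\eta$ has modulus at most 2, and we know an expression $\sum_{k=0}^qc_{jk}\omega^k$ for it with integer coefficients.

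For $k=q,\dots,2$ in turn, subtract an integer multiple of $\omega^{k-2}$ times (1) to bring $c_{jk}$ into $\{2,\dots,b+1\}$. Each step adds $O(1)$ bits to the coefficients. Afterwards $|c_{j0}+c_{j1}\omega|\le2+(b+1)q$, which implies $|c_{j0}|,|c_{j1}|\le Cq$.

Choose $T\in\{Cq+2,Cq+3\}$ with $\mu+T\ne0$. Add $T$ to $\lambda$, to $\mu$, and to every $c_{j0}$ and $c_{j1}$. We now have
$$H\omega^q+\sum_{k=0}^qc_{jk}\omega^k=\lambda+\mu\omega+t_j\eta,\qquad\mu\ne0, \tag{6}$$
where all $c_{jk}\ge2$ and $\sum_{j,k}c_{jk}\le W$.

*Lengths.* Split $1,\dots,r$ into $N$ consecutive blocks of $2q$ indices. In block $j$:

- for $1\le k<q$, position $k$ has length 1 and position $2q-k$ has length $c_{jk}-1$;
- position $q$ has length $H+c_{jq}$;
- position $2q$ has length $H'+c_{j0}$.

Call a walk *regular* if there are signs $\sigma_j$ such that its value at position $k$ of block $j$ is always $\sigma_j\min(k,2q-k)$. By (6), block $j$ then contributes $H'+\lambda+\mu\omega+t_j\eta$ if $\sigma_j=1$, and the complex conjugate otherwise. Put $\tau=N(H'+\lambda+\mu\cos\theta)$. Since $\sum_j t_j=0$, a regular walk has
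$$z(h)=\tau+\mathrm i\Big(\mu\sin\theta\sum_j\sigma_j+\operatorname{Im}\eta\sum_j\sigma_jt_j\Big).$$
By (5), and because $\mu$ is a nonzero integer, the imaginary part vanishes exactly when $\sigma$ satisfies (4).

*Irregular walks.* For any walk let
$$\Phi(h)=\sum_{j=1}^N\big(H\cos(h_{2qj-q}\theta)+H'\cos(h_{2qj}\theta)\big).$$
Then $|\operatorname{Re}z(h)-\Phi(h)|\le W$. Regular walks have $\Phi=\Phi^*:=N(H\cos q\theta+H')$, so $\Phi^*\le\tau+W$.

Let $h$ be irregular. If some $h_{2qj}\ne0$, then (3) gives $\Phi(h)\le\Phi^*+2NH-\gamma H'$. Otherwise every $h_{2qj-q}$ is odd and lies in $[-q,q]$. At least one of them is not $\pm q$, since $h$ is irregular. Lemma 3.1 and (3) then give $\Phi(h)\le\Phi^*-\gamma H$. In both cases $\Phi(h)\le\Phi^*-2W-3$, so $\operatorname{Re}z(h)\le\tau-3$.

Finally, multiply $\tau$ and all lengths by $b$. This preserves both properties, and it makes $\tau$ an integer because $N$ is even. $\square$

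### 3.2 Chains with a fixed angle

Call $x_{i+1}-x_i$ the $i$-th *bond*. Prescribing the discretization distances amounts to prescribing the inner products of bonds whose indices differ by less than $K$. Call bond $i$ *planar* if $i\equiv1$ or $2\pmod K$, and *transverse* otherwise.

A *$\theta$-chain* is an instance with the following properties:

- all bonds have positive integer length;
- two distinct bonds whose indices differ by less than $K$ form the angle $\theta$ if both are planar, and a right angle otherwise;
- the only pruning edge is $\{1,n\}$, and its length is an integer.

The instances of [10, Thm. 3.1] are $\frac\pi2$-chains. In a $\theta$-chain any $K+1$ consecutive vertices are affinely independent, so every step of BP has two distinct candidates.

**Theorem 3.4.** *Fix $K\ge2$ and $\theta\in(0,\pi)$ with $\cos\theta$ rational. On $\theta$-chains, the DMDGP$_K$ is solvable in pseudo-polynomial time if $\theta\in\{\pi/3,\pi/2,2\pi/3\}$, and is strongly NP-complete otherwise.*

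*Proof.* We first describe the embeddings of $G_D$. Identify $\mathbb R^K$ with $\mathbb C\times\mathbb R^{K-2}$ so that bond 1 is a positive real, bond 2 lies in $\mathbb C$, and bond $j$ is parallel to the coordinate vector $e_j$ for $3\le j\le K$. Now proceed by induction.

- A transverse bond of index congruent to $j$ is orthogonal to its $K-1$ predecessors, which span $e_j^\perp$. Its direction is therefore $\pm e_j$.
- A planar bond is orthogonal to $e_3,\dots,e_K$ and forms the angle $\theta$ with the previous planar bond. Its direction is that of this bond multiplied by $e^{\pm\mathrm i\theta}$.

Conversely, all these sign choices give embeddings of $G_D$. The signs form a certificate that can be checked by arithmetic in $\mathbb Q(e^{\mathrm i\theta})$, so the problem is in NP.

For the three exceptional angles, all vertices lie in the lattice $\mathbb Z[e^{\mathrm i\theta}]\times\mathbb Z^{K-2}$, and there are at most six planar directions. Dynamic programming over the current position and the last planar direction takes time polynomial in the total bond length.

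For any other angle, $2\cos\theta$ is not an integer and Prop. 3.3 applies. Let $L=\sum_{i=1}^r\ell_i$, so that $L\ge|\tau|$ and $L\ge r$. Take a chain with $Kr/2+1$ bonds. Give its $r+1$ planar bonds the lengths $\ell_0=bKL^2,\ell_1,\dots,\ell_r$, and give its transverse bonds length 1. Set $d_{1n}=\delta:=\ell_0+\tau\ge KL^2$. All squared distances are polynomially bounded integers.

The end-to-end vector is $(\ell_0+z(h),\xi_3,\dots,\xi_K)$, where $h$ is a walk and each $\xi_j$ is a sum of $r/2$ free signs. If $\operatorname{Re}z(h)\le\tau-3$, its squared norm is at most $(\delta-3)^2+KL^2<\delta^2$. If $\operatorname{Re}z(h)=\tau$, its norm is $\delta$ exactly when $z(h)=\tau$ and all $\xi_j=0$. Since $r/2$ is even, the latter condition can always be met. So the chain is feasible if and only if (4) holds. $\square$

### 3.3 Bounded distances

We now replace each long bond by a straight run of short ones. This uses groups of $K+1$ consecutive vertices lying in a hyperplane, which the definition of the DMDGP permits.

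**Theorem 3.5.** *For every fixed $K\ge2$, the DMDGP$_K$ is NP-complete on instances with $E_P=\{\{1,n\}\}$ and all distances in $\{1,\sqrt2,2,\sqrt5\}$. For $K=2$ this holds with all distances in $\{1,2\}$.*

*Proof. Membership.* Only finitely many shapes of $K$ consecutive vertices occur. Fix a reference copy of each, with algebraic coordinates. Each BP step passes from the frame of one reference copy to the frame of the next by an isometry from a fixed finite list. The entries of these isometries lie in one fixed number field. Given a branch of the BP tree, we can therefore compute all positions and check all edges exactly in polynomial time. This argument allows any number of pruning edges.

*Hardness for $K=2$.* Apply Prop. 3.3 with $\cos\theta=1/4$, and put $\ell_0=1-\tau$, which may have either sign. For $i=0,\dots,r$, write $\ell_i$ as the sum of a *run* of signed steps: $k$ steps $+1$, followed by $k'$ pairs $(+1,-2)$. Here $k'=\max(1,-\ell_i)$ and $k=\ell_i+k'$. Concatenate the runs into a sequence $s_1,\dots,s_R$.

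Take points $P_0,\dots,P_R$ and prescribe
$$\|P_k-P_{k-1}\|=|s_k|,\qquad
\|P_{k+1}-P_{k-1}\|=\begin{cases}|s_k+s_{k+1}|&\text{within a run,}\\2&\text{where two runs meet.}\end{cases} \tag{7}$$
All these distances are 1 or 2. Write $P_k-P_{k-1}=s_ku_k$ with $u_k$ a unit vector. Within a run, (7) says that $u_{k+1}=u_k$. Where two runs meet, the steps are $-2$ and $+1$, and (7) says that $5-4\langle u_k,u_{k+1}\rangle=4$, that is, $\langle u_k,u_{k+1}\rangle=\cos\theta$.

Up to congruence, the solutions of (7) are thus exactly those in which run $i$ has direction $\omega^{h_i}$ for some walk $h$. They satisfy $P_R-P_0=1-\tau+z(h)$.

Add the pruning edge $\|P_R-P_0\|=1$. It is satisfied if $z(h)=\tau$. Conversely, it implies $\operatorname{Re}z(h)\ge\tau-2$, hence $\operatorname{Re}z(h)=\tau$, and then $\operatorname{Im}z(h)=0$. So the instance is feasible if and only if (4) holds.

*Hardness for $K\ge3$.* Let $f_1,\dots,f_{K-1}$ be the vertices of a regular simplex of side 1 in $\mathbb R^{K-2}$. The new vertices are the pairs $(k,j)$ with $0\le k\le R$ and $1\le j\le K-1$, in lexicographic order. Those with a given $k$ form *layer* $k$.

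A solution $P$ of (7) gives *model positions* $(P_k,f_j)$. Vertices at most $K$ apart in the order lie in layers at most 2 apart. Their model distance therefore does not depend on $P$, and its square is in $\{1,2,4,5\}$. Use these as the discretization distances.

Any $K$ consecutive vertices run from some $(k,j)$ to $(k+1,j)$. The differences of their model positions include $(P_{k+1}-P_k,0)\ne0$ and project onto a spanning set of $\mathbb R^{K-2}$. Hence these positions form an affine basis of the hyperplane containing layers $k$ and $k+1$. In particular, condition 2 holds.

Consider any embedding of $G_D$ and two adjacent layers. An isometry matches the first $K$ of their vertices with the model. Each later vertex of the two layers has its model position in the hyperplane of its $K$ predecessors, so that position is forced. Thus layer $k+1$ is a translate of layer $k$ by a vector of length $|s_{k+1}|$ orthogonal to the layer.

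Up to congruence, the embedding therefore has the form $(P'_k,f_j)$. The edges from $(k-1,K-1)$ to $(k+1,1)$ show that $P'$ satisfies the rest of (7). Finally, a pruning edge of length $\sqrt2$ from $(0,1)$ to $(R,K-1)$ says exactly that $\|P'_R-P'_0\|=1$. $\square$

Unless P = NP, two distance values are necessary in the plane. If all distances equal 1, every embedding lies in a triangular lattice, whose proper 3-colouring gives vertex $v$ the colour $v\bmod 3$. The instance is then feasible exactly when no edge joins two vertices of the same colour, in which case it folds onto one triangle.

The hypothesis of the next statement is that of [10, Prop. 4.7], which gives BP width 2 with probability 1. It was shown in [15] that exceptional instances can have exponentially many branches even when the generic width is 2. In fact they are hard for every algorithm, unless P = NP.

**Corollary 3.6.** *For fixed $K\ge3$, the DMDGP$_K$ with distances in $\{1,\sqrt2,2,\sqrt5\}$ is NP-complete when each $v>K+1$ has exactly one pruning edge to an earlier vertex.*

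*Proof.* In the construction above, $K+2$ consecutive vertices meet at most three layers. So $\|x_v-x_{v-K-1}\|$ is the same in all embeddings of $G_D$, and it lies in the stated set. Add these edges for $K+1<v<n$. $\square$

## 4 Embedding without search

Throughout this section $K\ge2$ is part of the input. A reflection in a lattice hyperplane introduces a denominator, and different hyperplanes usually introduce different ones. We show that the denominator of one squared pruning distance then reveals every branching decision under that edge.

The closest result we know is that of Connelly, Gortler and Theran [2], who recover random points on a line from sufficiently precise distances by lattice reduction. Our method is different. It does not apply to $K=1$, where reflections have no denominators.

### 4.1 The discretization group on a lattice

Let $A$ be a symmetric positive definite integer matrix, and let $\Delta=\det A$. We use coordinates in which $\|p\|^2=p^\top Ap$. Thus $\mathbb Z^K$ stands for an arbitrary lattice with integer Gram matrix, and $A=I$ gives the usual grid.

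A *backbone* is a sequence $y=(y_1,\dots,y_n)$ in $\mathbb Z^K$. An instance *lies over* $y$ if $d_{uv}=\|y_u-y_v\|$ for all $\{u,v\}\in E_D$. Its pruning edges and their rational squared lengths are arbitrary. Our algorithm is given neither $y$ nor $A$.

For $K<w\le n$ define an affine form $L_w$, a vector $\nu_w$ and a number $N_w$ by
$$L_w(p)=\det(y_{w-K+1}-y_{w-K},\dots,y_{w-1}-y_{w-K},\,p-y_{w-K})=c_w^\top(p-y_{w-K}),$$
$$\nu_w=\operatorname{adj}(A)c_w,\qquad N_w=c_w^\top\nu_w.$$
The determinant $L_w(p)$ is affine in each of its $K+1$ points separately. By Cauchy–Binet, $N_w$ is the Gram determinant of its first $K-1$ columns. So, for an instance over $y$, the number $N_w$ is a positive integer computable from the discretization distances.

Since $A\nu_w=\Delta c_w$, the reflection in the hyperplane through $y_{w-K},\dots,y_{w-1}$ is
$$R_w(p)=p-\frac{2L_w(p)}{N_w}\nu_w .$$
Expanding the square and using $\|\nu_w\|^2=\Delta N_w$ gives
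$$\|p-R_wp'\|^2=\|p-p'\|^2+\frac{4\Delta L_w(p)L_w(p')}{N_w}. \tag{8}$$

For $J=\{w_1<\dots<w_k\}$ write $R_J=R_{w_1}\cdots R_{w_k}$. For $S\subseteq\{K+1,\dots,n\}$ define
$$x^S_v=R_{S\cap[1,v]}\,y_v .$$
For $v>u+K$ let $I_{uv}=\{u+K+1,\dots,v\}$. The next lemma is the known description of the embeddings by partial reflections [7, 10, 12].

**Lemma 4.1.** *The embeddings of $G_D$ extending $y_1,\dots,y_K$ are the $x^S$. For $v>u+K$,*
$$D_{uv}(S):=\|x^S_u-x^S_v\|^2=\|y_u-R_{S\cap I_{uv}}y_v\|^2 .$$

*Proof.* Let $T_v=R_{S\cap[1,v]}$. Since $R_w$ fixes $y_j$ for $j<w\le j+K$, we have $x^S_j=T_vy_j$ for $v-K\le j\le v$. Hence $x^S$ embeds $G_D$. Given the positions before $v$, the candidates for $v$ are $T_{v-1}y_v$ and $T_{v-1}R_vy_v$, so every embedding arises in this way. The formula follows from $x^S_u=T_{u+K}y_u$. $\square$

### 4.2 Denominators of pruning distances

Put
$$N_w^-=\prod_{K<w'<w}N_{w'},\qquad N_w^+=\prod_{w<w'\le n}N_{w'},\qquad Q_w=N_w^-N_w^+ .$$
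Fix $S$ and a *triple* $(u,v,w)$, by which we mean $v>u+K$ and $w\in I_{uv}$. Let $J^-$ and $J^+$ be the parts of $S\cap I_{uv}$ strictly below and strictly above $w$. Define
$$p=R_{J^-}^{-1}y_u,\qquad p'=R_{J^+}y_v,$$
$$\alpha=N_w^-L_w(p),\qquad\beta=N_w^+L_w(p'),\qquad F=4\Delta Q_w\alpha\beta .$$

Represent each $R_{w'}$ by a $(K+1)\times(K+1)$ matrix. After multiplication by $N_{w'}$, its entries are integer polynomials in the coordinates of $y$. Hence $N_w^-p$, $N_w^+p'$, $\alpha$, $\beta$ and $F$ are integer polynomials too.

Call $S$ *legible* for $y$ if, for every triple, the integer $N_w$ is nonzero and does not divide the integer $F$.

**Lemma 4.2.** *If $S$ is legible and $w\in I_{uv}$, then $w\in S$ if and only if $Q_w^2D_{uv}(S)\notin\mathbb Z$.*

*Proof.* By Lemma 4.1 and (8), $Q_w^2D_{uv}(S)$ equals the integer $\|Q_wp-Q_wp'\|^2$ if $w\notin S$. It equals this integer plus $F/N_w$ if $w\in S$. $\square$

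This leads to the following algorithm, which needs no factoring.

> **Algorithm 1.**
>
> 1. Compute all $N_w$ and $Q_w$. Place vertices $1,\dots,K+1$.
> 2. For $w=K+2,\dots,n$, place $w$ at the candidate position whose squared distance from vertex $w-K-1$ is an integer. Use the resulting embedding of $G_D$ as $y$.
> 3. Let $S^*$ be the set of all $w$ for which some $\{u,v\}\in E_P$ has $w\in I_{uv}$ and $Q_w^2d_{uv}^2\notin\mathbb Z$.
> 4. If $x^{S^*}$ is feasible, return it. Otherwise answer NO.

Points are stored by their rational coordinates in the affine frame of the first $K+1$ vertices, whose Gram matrix is known from the input. The algorithm also answers NO if a step is undefined, or if it exceeds the polynomial time bound obtained in the next proof. It thus runs in polynomial time on every input, and every embedding it returns is feasible.

Let $I=\bigcup_{\{u,v\}\in E_P}I_{uv}$.

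**Proposition 4.3.** *Suppose an instance lies over $y$, and $x^S$ is feasible for some legible $S$. Then Algorithm 1 finds $S^*=S\cap I$ and returns a feasible embedding in polynomial time.*

*Proof.* For the triple $(w-K-1,w,w)$, both $J^-$ and $J^+$ are empty. Legibility therefore gives
$$N_w\nmid4\Delta L_w(y_{w-K-1})L_w(y_w)\qquad(K+2\le w\le n). \tag{9}$$
In particular these determinants are nonzero, so any $K+1$ consecutive points of $y$ are affinely independent. The frame is thus well defined.

Suppose Step 2 has recovered $y_1,\dots,y_{w-1}$ in this frame. The candidates for $w$ are $y_w$ and $R_wy_w$. The first has integer squared distance from $y_{w-K-1}$. By (8) and (9), the second does not. So Step 2 recovers $y$.

Since $d_{uv}^2=D_{uv}(S)$ on $E_P$, Lemma 4.2 gives $S^*=S\cap I$. By Lemma 4.1, $x^{S^*}$ and $x^S$ have the same edge lengths, so $x^{S^*}$ is feasible.

It remains to bound the time. The coordinates of $y_v$ in the frame solve a $K\times K$ linear system whose data are inner products $\langle y_i-y_1,y_j-y_1\rangle$. These are integers of absolute value at most $n^2\max d^2$. Hence the coordinates have polynomial bit length, and so do the matrices $R_w$ and their products $R_J$. The two candidates in Step 2 are found by solving linear equations and one quadratic equation with rational roots. All other operations are rational arithmetic. $\square$

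### 4.3 The probability of cancellation

We show that $N_w$ rarely divides $F$. The first step is to show that it does not do so identically.

**Lemma 4.4.** *As a polynomial in the coordinates of $y$, $N_w$ is irreducible over $\mathbb Q$. It has degree 2 in each coordinate of $y_{w-1}$ and of $y_{w-K}$, and it does not divide $F$.*

*Proof.* Regard $N_w$ as the Gram determinant of the vectors $g_j=y_{w-K+j}-y_{w-K}$, $1\le j\le K-1$. Fix all but one of them at independent values. Then $N_w$ is a positive multiple of the squared distance from the remaining vector to a subspace of codimension 2. This is a positive semidefinite form of rank 2, so it is not a product of real linear forms. This description also gives the claim on degrees, since $N_w$ is symmetric in its $K$ points.

Suppose $N_w=PP'$ with $P,P'$ real and nonconstant. Both factors are homogeneous in each $g_j$, so by the above each $g_j$ occurs in only one of them. Let $g_i$ occur in $P$ and $g_j$ in $P'$. Take an independent tuple and replace $g_j$ by $g_i$. The value of $P$ is unchanged, hence nonzero. The value of $P'$ equals its value at the independent tuple with $g_i$ and $g_j$ exchanged, so it is nonzero too. But the Gram determinant of a tuple with a repeated vector vanishes. This contradiction proves irreducibility.

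It now suffices to show that each factor of $F$ is nonzero and has degree at most 1 in $y_{w-1}$ or in $y_{w-K}$.

The nonzero polynomial $N_{w'}$ does not involve $y_{w-1}$ if $w'<w$, and does not involve $y_{w-K}$ if $w'>w$. The same holds for $R_{w'}$. As $u<w-K$ and $v\ge w$, it follows that $\alpha$ is affine in $y_{w-1}$ and $\beta$ is affine in $y_{w-K}$.

Finally, $y_u$ occurs neither in $L_w$ nor in $R_{J^-}$. For generic values of the other points, $L_w(p)$ is therefore a nonconstant affine function of $y_u$, so $\alpha\ne0$. The same argument with $y_v$ gives $\beta\ne0$. $\square$

The next estimate combines Erdős's splitting of polynomial values into divisors [5] with Rankin's trick. We prove it because we need uniformity in the coefficients and in the position of the interval.

**Lemma 4.5.** *Let $f\in\mathbb Z[t]$ have degree 2 and coprime coefficients. Let $\mathcal P$ be a set of at most $k$ primes, where $k\ge4$. If $t$ is uniform on $m$ consecutive integers, the probability that $f(t)$ is nonzero and has all its prime factors in $\mathcal P$ is at most $3(ek)^{16}m^{-1/(4\log k)}$.*

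*Proof.* Fix a prime $p$. By Gauss's lemma, $f=(a_1t-b_1)(a_2t-b_2)$ over $\overline{\mathbb Q}_p$, with $\max(|a_i|_p,|b_i|_p)=1$. If $p^{2j-1}\mid f(t)$ with $j\ge1$, then $|a_it-b_i|_p\le p^{-j+1/2}<1$ for some $i$. This forces $|a_i|_p=1$, so two integers satisfying the inequality for the same $i$ are congruent modulo $p^j$. Thus $t$ lies in at most two classes modulo $p^j$.

For $f(t)\ne0$ let $\phi(t)=\prod_pp^{\lceil v_p(f(t))/2\rceil}$, so that $|f(t)|\le\phi(t)^2$. Write $\#q$ for the number of distinct prime factors of $q$. The Chinese remainder theorem gives
$$\Pr[f(t)\ne0\text{ and }q\mid\phi(t)]\le2^{\#q}\Big(\frac1q+\frac1m\Big). \tag{10}$$
Let $Z=m^{1/4}$. We split the event in the statement into three cases.

(i) *$\phi(t)\le Z$.* Then $0<|f(t)|\le m^{1/2}$. As $f$ takes each value at most twice, this has probability at most $4m^{-1/2}$.

(ii) *Some prime power exceeding $Z$ divides $\phi(t)$.* For each $p\in\mathcal P$, apply (10) to the least power of $p$ exceeding $Z$. The total probability is at most $4k/Z$.

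(iii) *Neither holds.* Multiplying the prime-power factors of $\phi(t)$ one at a time produces a divisor $q\in(Z,Z^2]$ composed of primes in $\mathcal P$. Let $\kappa=1/\log k\le1/2$. By (10), the probability is at most
$$2\sum_q\frac{2^{\#q}}q\le2Z^{-\kappa}\prod_{p\in\mathcal P}\Big(1+2\sum_{j\ge1}p^{j(\kappa-1)}\Big)\le2Z^{-\kappa}\exp\Big(8\sum_{p\in\mathcal P}p^{\kappa-1}\Big).$$
The last sum is at most $\sum_{i=1}^ki^{\kappa-1}\le k^\kappa(1+\ln k)=2(1+\ln k)$. So this case has probability at most $2(ek)^{16}Z^{-\kappa}$.

Cases (i) and (ii) together contribute less than $(ek)^{16}Z^{-\kappa}$. $\square$

Let $B\ge1$, and suppose the entries of $A$ lie in $[-2^B,2^B]$. A backbone is *$(B,m)$-random* if its $Kn$ coordinates are independent, each uniform on its own set of $m$ consecutive integers in $[-2^B,2^B]$. For example, one may start from any configuration and randomize only the last $\log m$ bits of each coordinate.

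**Proposition 4.6.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$ and $\log m\ge C_0\log(nB)\log(nB/\varepsilon)$. Then each fixed $S$ is legible for a $(B,m)$-random backbone with probability at least $1-\varepsilon$.*

*Proof.* Define the *weight* of a polynomial as the sum of the absolute values of its terms when every variable equals $2^B$. Weight is subadditive and submultiplicative. The polynomials $N_{w'}$, the coefficients of $L_{w'}$ and the entries of $N_{w'}R_{w'}$ have degree $O(K)$ and weight $2^{O(K(B+\log K))}$. Each $F$ is obtained from these by $O(n)$ scalar and matrix products. Since $K<n$, there is an integer $2\le\Omega\le(nB)^{O(1)}$ such that every $N_w$ and every $F$ has degree at most $\Omega$ and weight at most $2^\Omega$.

Fix a triple, and let $t$ be the first coordinate of $y_{w-1}$. We eliminate $t$, as in the Ekedahl–Poonen sieve [14]. By Lemma 4.4, the resultant $\rho=\operatorname{Res}_t(N_w,F)$ is a nonzero polynomial in the other coordinates. It is a Sylvester determinant of order at most $2\Omega$. Hence it has degree at most $2\Omega^2$, and $|\rho|\le2^{2\Omega^2}$ on the sample space. Moreover, $\rho=UN_w+U'F$ for some integer polynomials $U,U'$.

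By the Schwartz–Zippel lemma, $\rho$ and the coefficient of $t^2$ in $N_w$ are both nonzero except with probability $3\Omega^2/m$. Fix values of the other coordinates for which both are nonzero. Then $N_w=0$ for at most two values of $t$.

For any other $t$, the relation $N_w\mid F$ implies $N_w\mid\rho$. The integer $\rho$ does not depend on $t$ and has at most $k=2\Omega^2$ prime factors. Apply Lemma 4.5 to these primes and to the primitive part of $N_w$ as a polynomial in $t$. The triple violates legibility with probability at most
$$\frac{3\Omega^2+2}m+3(ek)^{16}m^{-1/(4\log k)}\le4(ek)^{16}m^{-1/(4\log k)}.$$
There are fewer than $n^3$ triples, and $\log k=O(\log(nB))$. A union bound completes the proof. $\square$

### 4.4 Polynomial DMDGP cases

**Theorem 4.7.** *There is an absolute constant $C_0$ such that the following holds for the deterministic polynomial-time Algorithm 1. Let $2\le K\le n-2$, let $0<\varepsilon<1$, and let $y$ be a $(B,m)$-random backbone.*

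*(a) Suppose $\log m\ge C_0\log(nB)\log(nB/\varepsilon)$, and fix $S$ independently of $y$. With probability at least $1-\varepsilon$, the algorithm finds a feasible embedding of every ${}^K$DMDGP instance over $y$ for which $x^S$ is feasible. For $S=\emptyset$ these are all the instances whose distances are measured on $y$.*

*(b) Suppose $\log m\ge C_0\log(nB)\,(n+\log(nB/\varepsilon))$. With probability at least $1-\varepsilon$, the algorithm correctly decides every ${}^K$DMDGP instance over $y$ with rational squared distances. For each YES instance, the feasible embeddings extending $y_1,\dots,y_K$ are then exactly the $x^S$ with $S\cap I=S^*$.*

*In both parts the pruning edges are arbitrary and may depend on $y$. In (b), so may their lengths.*

*Proof.* Part (a) follows from Props. 4.6 and 4.3.

For (b), apply Prop. 4.6 with $\varepsilon2^{-n}$ in place of $\varepsilon$. With probability at least $1-\varepsilon$, all $2^{n-K}$ sets $S$ are legible. This event depends only on $y$; assume it holds.

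On a NO instance, Step 4 cannot succeed. On a YES instance, every feasible embedding is some $x^S$ by Lemma 4.1. Prop. 4.3 shows that the algorithm succeeds and that $S\cap I=S^*$. Conversely, by Lemma 4.1, every $x^S$ with $S\cap I=S^*$ has the same edge lengths as $x^{S^*}$. $\square$

Take $A=I$ and $m=2^B$. Then a suitable $B=O(\log^2n)$ gives (a) with $\varepsilon=1/n$, and a suitable $B=O(n\log n)$ gives (b) with $\varepsilon=2^{-n}$. By (9) the $x^S$ are distinct, so a YES instance in (b) has $2^{n-K-|I|}$ feasible embeddings. This agrees with the count known to hold with probability 1 for real data [10, 12].

### 4.5 Scope of the lattice model

Rational inputs form a null set, so a statement that holds with probability 1 does not by itself apply to them. Lattice backbones are a natural replacement, because exact rational data with a unique solution always come from one.

**Proposition 4.8.** *Suppose an instance with rational squared distances has exactly one feasible embedding up to congruence. Then, after scaling, this embedding lies in a lattice with integer Gram matrix.*

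*Proof.* Use Cartesian coordinates, and let $\mathbb F\subset\mathbb R$ be the Galois extension of $\mathbb Q$ generated by the square roots of the positive rationals. By Gram–Schmidt, the first $K$ vertices can be placed in $\mathbb F^K$.

Each later vertex is a rational affine combination of its $K$ predecessors plus a multiple of their cofactor normal. Its squared height and the squared norm of this normal are rational, so the multiplier lies in $\mathbb F$. Hence all coordinates lie in $\mathbb F$.

An automorphism of $\mathbb F$ maps the embedding to a feasible one, which is congruent to it. All pairwise squared distances are therefore fixed by every automorphism, and so are rational. The vectors $x_v-x_1$ then have rational inner products, and rational coordinates in a basis of their span chosen among them. Clearing denominators gives the lattice. $\square$

This proposition only motivates the sample space; it does not say that every such instance is legible. Nor does Algorithm 1 certify legibility, so on an exceptional backbone its answer NO may be wrong.

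## 5 Conclusion

In dimension at least 2, the complexity of the exact DMDGP depends on the arithmetic of its reflections as well as on the placement of its pruning edges. When the same denominators recur along the chain, they can encode a partition problem using one pruning edge and bounded distances. When they come from a sufficiently random lattice backbone, they identify the feasible embeddings with high probability for any set of pruning edges. We leave open whether a comparable algorithm exists for random real backbones whose distances are known only to finite precision.

## References

1. A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.
2. R. Connelly, S. J. Gortler, L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.
3. E. D. Demaine, S. Eisenstat. Flattening fixed-angle chains is strongly NP-hard. *WADS 2011*, LNCS 6844, 314–325.
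4. E. D. Demaine, H. Ito, J. Lynch, R. Uehara. Computational complexity of flattening fixed-angle orthogonal chains. *CCCG 2022*.
5. P. Erdős. On the sum $\sum_{k=1}^x d(f(k))$. *J. London Math. Soc.* 27 (1952).
6. F. V. Fomin, P. A. Golovach, M. S. Ramanujan, S. Saurabh. Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality. arXiv:2603.19447.
7. D. S. Gonçalves, C. Lavor, L. Liberti, M. Souza. A new algorithm for the ${}^K$DMDGP subclass of distance geometry problems. arXiv:2009.05404.
8. C. Lavor, L. Liberti, N. Maculan, A. Mucherino. The discretizable molecular distance geometry problem. *Comput. Optim. Appl.* 52 (2012), 115–146.
9. L. Liberti, C. Lavor, N. Maculan. A branch-and-prune algorithm for the molecular distance geometry problem. *Int. Trans. Oper. Res.* 15 (2008).
10. L. Liberti, C. Lavor, B. Masson, A. Mucherino. Polynomial cases of the Discretizable Molecular Distance Geometry Problem. arXiv:1103.1264.
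11. L. Liberti, C. Lavor, A. Mucherino. The discretizable molecular distance geometry problem seems easier on proteins. In *Distance Geometry: Theory, Methods, and Applications*, Springer, 2013.
12. L. Liberti, B. Masson, J. Lee, C. Lavor, A. Mucherino. On the number of solutions of the discretizable molecular distance geometry problem. arXiv:1010.1834.
13. A. Myasnikov, A. Nikolaev, A. Ushakov. Knapsack problems in groups. *Math. Comp.* 84 (2015).
14. B. Poonen. Squarefree values of multivariable polynomials. *Duke Math. J.* 118 (2003).
15. W. da Rocha, M. Souza, L. Liberti, C. Lavor. Counting realizations in the combinatorial discretizable distance geometry problem. arXiv:2607.27213.
16. J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Proc. 17th Allerton Conference*, 1979.
17. M. Soss. *Geometric and Computational Aspects of Molecular Reconfiguration.* PhD thesis, McGill University, 2001.
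18. M. Souza, W. da Rocha, C. Lavor. Optimal ordering of distance constraints in the Discretizable Molecular Distance Geometry Problem. arXiv:2612.33423.
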